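# An exact condition for fast rates in multi-group learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-group learning asks for one predictor with small excess risk on each of many overlapping groups. Sun, Chzhen, Ganassali and Stoltz (2026) obtained $1/n$ rates under a group-wise Bernstein condition that constrains every mixture of predictor–group pairs. We obtain their rate, without its $\log\log n$ term, under a strictly weaker condition in which only nearly optimal pairs contribute to the variance. The condition may also be centered at a decision tree with $k$ leaves, which allows the best predictors of different groups to disagree. This costs a factor of order $\sqrt k$, and we show that the factor is necessary. The condition is exact in a local minimax sense: wherever it fails, there is a tie that forces a $1/\sqrt n$ rate. Our strategy knows none of the parameters of the condition and keeps the slow rate on every group.

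## 1. Introduction

A predictor is often judged on many subpopulations at once. Multi-group learning (Rothblum and Yona, 2021) requires it to compete, on each group, with the benchmark predictor best suited to that group. Building on the online approach of Blum and Lykouris (2020), Tosh and Hsu (2022) achieved this at rate $1/\sqrt n$ through a reduction to sleeping experts, with a logarithmic dependence on the number of groups.

Faster rates were first proved under group-realizability (Tosh and Hsu, 2022). Later work in that setting treats infinite group classes (Ardeshir et al., 2026), removes the dependence on the group class (Bergam et al., 2026), and obtains oracle efficiency when each point lies in few groups (Okoroafor, 2026). The closest work to ours, and the only one we know of with fast rates beyond realizability, is by Sun et al. (2026). It adapts the Bernstein condition of Bartlett and Mendelson (2006) to groups.

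Their condition is demanding. One arbitrarily small region of pure noise can destroy it. Moreover, two groups can both satisfy it only if their best predictors incur the same loss on the overlap. Sun et al. also show that the ordinary single-group conditions do not suffice. We determine where the boundary between fast and slow rates lies.

### 1.1 The problem

Let $\mathcal F$ be a finite class of predictors $\mathcal X\to\mathcal Y$, let $\mathcal G$ be a finite collection of groups $g\subseteq\mathcal X$, and let $\ell$ be a loss with values in $[0,1]$. We observe $n\ge3$ independent copies of $(X,Y)\sim P$. Write
$$N=|\mathcal F||\mathcal G|,\qquad P_g=\mathbb P(X\in g)>0,\qquad \ell_h=\ell(h(X),Y),\qquad \mathbb E[Z;g]=\mathbb E[Z\,\mathbf 1\{X\in g\}].$$
The risk on $g$ is $R_g(h)=\mathbb E[\ell_h;g]/P_g$. The oracle $f_g^\star$ minimizes it over $\mathcal F$, and the excess risk is $\mathcal E_g(h)=R_g(h)-R_g(f_g^\star)$. The loss of a randomized predictor is averaged over its randomization.

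**Auxiliary predictors.** The strategy may use a finite class $\mathcal H\supseteq\mathcal F$, while the benchmark remains $\mathcal F$. Each $h\in\mathcal H$ has an integer size $|h|\ge1$. Elements of $\mathcal F$ have size $1$, and at most $(4N)^k$ elements have size $k$. Two choices matter most:

- $\mathcal H=\mathcal F$.
- $\mathcal H=\mathcal T$, the functions computed by decision trees whose nodes test membership in a group and whose leaves carry elements of $\mathcal F$. The size is the least number of leaves.

**Notation.** For $q\in\Delta(\mathcal H\times\mathcal G)$, the distribution $q_{\cdot|x}$ is $q$ conditioned on the pairs $(h,g')$ with $x\in g'$. A *region* is a maximal set of points with the same group memberships. The letter $C$ denotes universal constants.

### 1.2 Outline and contributions

**A weaker condition and a sharper bound.** Section 2 describes a new strategy, and Section 3 gives its guarantee (Theorem 4). With $\mathcal H=\mathcal F$, it recovers the main theorem of Sun et al. under a strictly weaker assumption, with a numerator that no longer depends on $n$. It also shows that the ordinary Bernstein condition on all groups suffices once the oracles agree on overlaps.

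**Oracles that disagree.** Suppose a group has Massart margin $1/\gamma$ and its Bayes classifier is a tree with $k$ leaves. We obtain the rate $\gamma\sqrt k\log N/(nP_g)$, up to an iterated logarithm of $\gamma k$. Applying the earlier theorem to the class of such trees would give a factor $k$. Theorem 7 shows that $\sqrt k$ is optimal.

**Exactness.** With $\mathcal H=\mathcal T$, our condition holds on a group if and only if that group is involved in no tie. A tie forces a $1/\sqrt n$ rate on one of the groups involved (Theorem 6).

## 2. Reminder on the condition by Sun et al. (2026), and a new strategy

### 2.1 The earlier condition

Sun et al. assume that, for all positive weight vectors $q\in\Delta(\mathcal F\times\mathcal G)$,
$$\mathbb E[W_q^2;g]\le\gamma_g\,\mathbb E[W_q;g],\qquad\text{where}\quad W_q=\sum_{(f,g')}q_{(f,g')|X}\,(\ell_f-\ell_{f_g^\star}).\tag{1}$$
For such a group they prove that, with probability at least $1-\delta$, their predictor has excess risk at most
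$$C(\gamma_g+1)\,\frac{\log(N/\delta)+\log\log n}{nP_g}.\tag{2}$$

Suppose that $g$ and $g'$ both satisfy (1), and let $D=\mathbf 1\{X\in g\cap g'\}(\ell_{f_{g'}^\star}-\ell_{f_g^\star})$. Letting $q$ give overwhelming priority to $(f_{g'}^\star,g')$ and then to $(f_g^\star,g)$ yields $\mathbb E D^2\le\gamma_g\mathbb ED$. Symmetrically, $\mathbb ED^2\le-\gamma_{g'}\mathbb ED$. Hence $D=0$ almost surely, as announced in the introduction.

### 2.2 The strategy

In the usual second-order analysis, an expert pays for all of its disagreement with the learner. We instead charge each disagreement between two experts to only one of them. An expert that can be improved earns an allowance against these charges, and it lowers its learning rate only when its unpaid charges become large.

Fix $\delta\in(0,1)$. Let $\mathcal A=\mathcal F\times\mathcal G$, $m=\lfloor n/2\rfloor$ and $L=\log(16N/\delta)$. For each *level* $j\ge1$, let
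$$\eta_j=2^{-j-2},\qquad L_j=L+\log(j(j+1)).$$

*Step 1: Replacements and allowances.* For $a=(f,g)\in\mathcal A$ and $h\in\mathcal H$, define
$$\Delta_a(h)=\mathbb E[\ell_f-\ell_h;g],\qquad V_a(h)=\mathbb E[(\ell_f-\ell_h)^2;g].$$
Let $\widehat\Delta_a(h)$ and $\widehat V_a(h)$ be the corresponding averages over the first $m$ observations. With $\varepsilon_h=2|h|L/m$, put
$$\overline V_a(h)=2\widehat V_a(h)+2\varepsilon_h,\qquad \underline\Delta_a(h)=\widehat\Delta_a(h)-3\sqrt{\overline V_a(h)\,\varepsilon_h}.$$
Call $h$ *admissible* for $(a,j)$ if $\underline\Delta_a(h)\ge256\,\eta_j\overline V_a(h)$. Let $h_{a,j}$ maximize $\underline\Delta_a$ among admissible predictors, and define the allowance $\beta_{a,j}=\underline\Delta_a(h_{a,j})/(8\eta_j)$. If nothing is admissible, set $h_{a,j}=f$ and $\beta_{a,j}=0$.

*Step 2: Aggregation.* Process the next $m$ observations, denoted $(X_t,Y_t)_{t\le m}$, in order. Every $a\in\mathcal A$ starts by entering level $1$. On entering level $j$, its weight is set to $w_a=1/(Nj(j+1))$ and its debt to $U_a=0$. We write $\eta_a,h_a,\beta_a$ for the values at its current level. Round $t$ goes as follows.

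1. Define the randomized predictor $q_t$. At a point $x$, it draws a pair $a=(f,g)$ with $x\in g$, with probability $p_a(x)\propto\eta_aw_a$, and predicts $h_a(x)$. Outside all groups it uses a fixed element of $\mathcal F$.

2. Observe $(X_t,Y_t)$. Let $p_a=p_a(X_t)$ and $\ell_a=\ell(h_a(X_t),Y_t)$. Let $I_a=\mathbf 1\{X_t\in g\}$, and call $a$ *active* if $I_a=1$.

3. For each level $j$ containing an active pair, let $\xi_{t,j}$ be the average of the losses $\ell_a$ of its active pairs, weighted by $e^{U_a-\beta_a}$. Rank the active pairs: $b\succ a$ if $b$ has a larger level, or if both have level $j$ and $\ell_b$ is closer to $\xi_{t,j}$. Break remaining equalities by a fixed order.

4. Compute the regret, the second moment and the *charge*:
$$r_{t,a}=I_a\sum_bp_b(\ell_b-\ell_a),\qquad v_{t,a}=I_a\sum_bp_b(\ell_b-\ell_a)^2,\qquad c_{t,a}=I_a\sum_{b\succ a}p_b(\ell_b-\ell_a)^2.$$

5. Update
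$$w_a\leftarrow w_a\bigl(1+\eta_ar_{t,a}+4\eta_a^2(v_{t,a}-2c_{t,a})\bigr),\qquad U_a\leftarrow U_a+c_{t,a}-\beta_a.$$
If $a$ is at level $j$ and now $U_a>L_j/\eta_j^2$, it enters level $j+1$.

*Step 3: Online-to-batch conversion.* Output $\widehat q_n=\frac1m\sum_{t\le m}q_t$.

**Discussion.** The sleeping-experts model is due to Blum (1997) and Freund et al. (1997). Fitting predictors on one half of the sample and aggregating them on the other appears in Tosh and Hsu (2022). The update modifies Prod (Cesa-Bianchi et al., 2007) with expert-specific learning rates (Blum and Mansour, 2007; Gaillard et al., 2014). Step 1 uses empirical variance penalization, as in Maurer and Pontil (2009).

The analysis uses the self-bounding argument of Gaillard et al. (2014) and Koolen et al. (2016). It cancels online-to-batch deviations with a negative variance term, following Wintenberger (2017) and van der Hoeven et al. (2022). To our knowledge, the one-sided charges, the allowances and the rule for changing levels are new.

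For $\mathcal H=\mathcal F$ the running time is polynomial in $N$ and $n$. We claim no efficiency for $\mathcal H=\mathcal T$. Unlike the predictor of Sun et al., ours takes $\delta$ as an input, and our numerical constants are much larger.

## 3. Fast rates for multi-group learning: upper bounds

### 3.1 Two conditions and the main result

The conditions involve a constant $\gamma\ge1$, an integer $k\ge1$ and a tolerance $\sigma\ge0$. Fast rates correspond to $\sigma=0$.

**Definition 1.** A pair $(f,g)\in\mathcal A$ is a *contender* if $R_g(f)\le\min_{|h|\le k}R_g(h)+1/\gamma$. The set $\mathcal C\subseteq\mathcal H\times\mathcal G$ consists of the contenders and of the pairs $(h,g)$ with $R_g(h)<R_g(f)$ for some contender $(f,g)$.

For $\mathcal H=\mathcal F$, this is simply $\mathcal C=\{(f,g):\mathcal E_g(f)\le1/\gamma\}$.

**Definition 2 (Contender condition).** A group $g$ satisfies the contender condition with parameters $(\gamma,k,\sigma)$ in either of two cases:

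- $(f_g^\star,g)$ is not a contender.
- There are $h^\star\in\mathcal H$ with $|h^\star|\le k$ and $\theta\in[0,\gamma]$ such that, for all $q\in\Delta(\mathcal H\times\mathcal G)$ with $q(\mathcal H\times\{g\})>0$,
$$\mathbb E\Bigl[\sum_{(h,g')\in\mathcal C}q_{(h,g')|X}(\ell_h-\ell_{h^\star})^2;g\Bigr]\le\theta\,\mathbb E\Bigl[\sum_{(h,g')\in\mathcal H\times\mathcal G}q_{(h,g')|X}(\ell_h-\ell_{h^\star});g\Bigr]+\sigma.\tag{3}$$

Compared with (1), only the pairs in $\mathcal C$ appear on the left, and the center $h^\star$ may lie outside $\mathcal F$. The second condition concerns all groups together and involves no mixtures.

**Definition 3 (Consensus condition).** The distribution $P$ satisfies the consensus condition with parameters $(\gamma,k,\sigma)$ if there is a random variable $\xi=\xi(X,Y)\in[0,1]$ such that every $a=(f,g)\in\mathcal A$ has a witness $h\in\mathcal H$ with $|h|\le k$ and
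$$\max\bigl\{\mathbb E[(\ell_f-\xi)^2;g],\ V_a(h)\bigr\}\le\gamma\,\Delta_a(h)+\sigma.$$

Thus a pair may depart from $\xi$ only to the extent that it can be improved. The complexity of $\xi$ is unrestricted.

**Theorem 4.** Define
$$B(\gamma,k,\sigma)=\gamma\sqrt k\,\Lambda+\sqrt{n\sigma\Lambda},\qquad\text{where}\quad\Lambda=\log\frac{16N}\delta+\log\log(e+\gamma k+n\sigma).$$
For every distribution $P$, the following hold together with probability at least $1-\delta$.

(a) For every group $g$ and all parameters $(\gamma,k,\sigma)$ with which $g$ satisfies the contender condition,
$$\mathcal E_g(\widehat q_n)\le C\,\frac{B(\gamma,k,\sigma)}{nP_g}.\tag{4}$$

(b) If $P$ satisfies the consensus condition with given parameters $(\gamma,k,\sigma)$, then (4) holds for all $g\in\mathcal G$.

**Proof sketch.** The regret against a pair is at most of order $L_J/\eta_J$, where $J$ is its final level. It therefore suffices to stop pairs near the level at which $1/\eta_j\asymp\gamma\sqrt k$ (when $\sigma=0$). Non-contenders stop there because their allowances cover their charges. One level further, a pair is charged only for disagreeing with contenders, and (3) controls these charges. Under the consensus condition, the averages $\xi_{t,j}$ do as well as the unknown $\xi$, so all debts stay small. Appendix B gives the full proof. ∎

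The bound (4) is trivial if $\gamma k>n^2$ or $\sigma>n$, so $\Lambda$ may always be replaced by $L+\log\log n$. Every group satisfies Definition 2 with parameters $(1,1,P_g)$, by taking $\theta=0$. Hence every group retains the slow rate $C\sqrt{(L+\log\log n)/(nP_g)}$.

### 3.2 Examples where the conditions are satisfied

**The condition of Sun et al.** The following is proved in Appendix C.

**Proposition 5.** Let $\mathcal H=\mathcal F$. If $\mathbb E[W_q^2;g]\le\theta\,\mathbb E[W_q;g]+\sigma$ for all positive $q$, with $\theta\ge0$, then $g$ satisfies the contender condition with parameters $(\max\{1,\theta\},1,\sigma)$.

Theorem 4 thus gives (2) with $\log\log(e+\gamma_g)$ in place of $\log\log n$, simultaneously for all groups satisfying (1).

**Gaps over groups, with agreement.** Let $\mathcal H=\mathcal F$. Suppose that on each group $g'$ meeting $g$, including $g$ itself, every $f$ that differs from $f_{g'}^\star$ has excess risk above $1/\gamma$. Suppose also that $f_{g'}^\star=f_g^\star$ on $g\cap g'$. The left side of (3) then vanishes for $h^\star=f_g^\star$, so the contender condition holds with $\theta=0$ and parameters $(\gamma,1,0)$. The gap condition of Sun et al. requires a gap on each region of $g$, and there may be exponentially many regions.

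This example shows that the weakening is strict. Let $X$ be uniform on $\{1,2,3\}$, with groups $\{1,3\}$ and $\{2,3\}$, the two constant classifiers, and the zero-one loss. Let $Y=0$ at point $3$, and let $Y$ be a fair coin elsewhere. Both oracles equal $0$, with gap $1/2$. Yet (1) fails on both groups for every constant. For instance, the limit of mixtures that predicts $0$ on $\{2,3\}$ and $1$ elsewhere has zero excess risk and positive second moment on $\{1,3\}$.

**The ordinary Bernstein condition, with agreement.** Suppose that
$$\mathbb E[(\ell_f-\ell_{f_g^\star})^2;g]\le\gamma\,\mathbb E[\ell_f-\ell_{f_g^\star};g]\qquad\text{for all }(f,g),\tag{5}$$
and that the oracles have almost surely equal losses on overlaps. Let $\xi$ be this common loss, and take $f_g^\star$ as witness. The consensus condition holds with $(\gamma,1,0)$, for any $\mathcal H$. No gap is needed.

**Massart noise with a misspecified benchmark.** In binary classification, suppose that $|2\mathbb P(Y=1\mid X)-1|\ge1/\gamma$ on $g$. Suppose also that the Bayes classifier coincides on $g$ with some $h^\star\in\mathcal H$ of size at most $k$. On $g$, every classifier $h$ satisfies
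$$\mathbb E[(\ell_h-\ell_{h^\star})^2\mid X]=\mathbf 1\{h(X)\ne h^\star(X)\}\le\gamma\,\mathbb E[\ell_h-\ell_{h^\star}\mid X].$$
So (3) holds with $\theta=\gamma$ and $\sigma=0$, and the rate is $C\gamma\sqrt k\,\Lambda/(nP_g)$.

The oracles may now disagree. In the three-point space above, let $\mathbb P(Y=1\mid X)$ take the values $0,1,3/4$. The oracles are $0$ and $1$, and for $\mathcal H=\mathcal T$ both groups satisfy the condition with $\gamma=k=2$. For a single group, fast rates under misspecification were studied by Ben-David and Urner (2014) and Bousquet and Zhivotovskiy (2021), in terms of the combinatorial diameter of $\mathcal F$.

## 4. Lower bounds on excess risk

### 4.1 The condition is exact

Assume here that $\mathcal H$ is *closed under patching*: for $h,h'\in\mathcal H$ and $g\in\mathcal G$, the predictor equal to $h$ on $g$ and to $h'$ elsewhere belongs to $\mathcal H$. The class $\mathcal T$ has this property.

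Call $(f,g)\in\mathcal A$ *unimprovable* if $R_g(f)=\min_{\mathcal H}R_g$. Call two groups $g,g'$, possibly equal, *tied* if there are unimprovable pairs $(f,g)$ and $(f',g')$ with
$$V=\mathbb E[(\ell_f-\ell_{f'})^2;g\cap g']>0.$$
No lower bound can hold at a single distribution, since a learner could be tailored to it. We therefore use the local neighborhoods $\mathcal N_n=\{Q:\chi^2(Q\|P)\le1/n\}$, and write $\mathcal E_{Q,g}$ for the excess risk under $Q$.

**Theorem 6.** For every $P$, the following hold.

(i) A group satisfies the contender condition with $\sigma=0$ and some $(\gamma,k)$ if and only if it is tied with no group. The consensus condition holds with $\sigma=0$ and some $(\gamma,k)$ if and only if there is no tie at all.

(ii) If $g$ is tied with no group, there is $K$, independent of $n$, such that for all large $n$,
$$\sup_{Q\in\mathcal N_n}Q^{\otimes n}\bigl(\mathcal E_{Q,g}(\widehat q_n)>K/n\bigr)\le3\sqrt\delta.$$

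(iii) If $g$ and $g'$ are tied and $n\ge1/(4V)$, then
$$\inf_{\widehat q}\ \sup_{Q\in\mathcal N_n}Q^{\otimes n}\Bigl(\max\{\mathcal E_{Q,g}(\widehat q),\mathcal E_{Q,g'}(\widehat q)\}\ge\tfrac18\sqrt{V/n}\Bigr)\ge\frac14.$$
The infimum is over learners that output, on each region, a mixture of elements of $\mathcal H$. If $\mathcal H$ contains a Bayes predictor for $P$, it may be taken over all learners.

The learners in (iii) include ours and that of Sun et al. When $\mathcal X$ and $\mathcal Y$ are finite, letting $\mathcal H$ contain all predictors removes the restriction. The maximum over two groups is needed because a learner may favor one of them at the expense of the other. Part (iii) extends the three-point lower bound of Sun et al. to every distribution with a tie.

### 4.2 The rate is optimal

**Theorem 7.** Let $\gamma\ge4$, $k\ge1$, $M\ge12^4k^2$ and $n\ge\gamma^2k\log M$. There are a binary classification problem with $|\mathcal F|=2M$, $|\mathcal G|=k+1$ and $\mathcal X\in\mathcal G$, and a family $\mathcal P$ of distributions, with the following properties. Every member of $\mathcal P$ has Massart margin $1/\gamma$ and a Bayes classifier in $\mathcal T$ of size at most $k$. Every learner $\widehat q$ satisfies
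$$\max_{P\in\mathcal P}P^{\otimes n}\Bigl(\mathcal E_{P,\mathcal X}(\widehat q)\ge\frac{\gamma\sqrt k\,\log N}{100\,n}\Bigr)\ge\frac12.$$

In this range and at constant confidence, the bound (4) with $\sigma=0$ is therefore optimal jointly in $\gamma,k,N,n$, apart from the term $\log\log(e+\gamma k)$. That term is absorbed by $\log N$ whenever $\gamma\le e^N$. Both theorems are proved in Appendix D.

## 5. Extensions

**Intermediate rates.** Let $\mathcal H=\mathcal F$ and $\alpha\in(0,1)$. Assume the relaxed condition of Sun et al., $\mathbb E[W_q^2;g]\le bP_g^{1-\alpha}\mathbb E[W_q;g]^\alpha$. Put $x=(L+\log\log n)/(nP_g)$ and $\theta=(bx)^{1/(2-\alpha)}/x$. By the weighted AM–GM inequality, the hypothesis of Proposition 5 holds with $\sigma=P_g\theta^2x$. Theorem 4 then recovers their intermediate rates:
$$\mathcal E_g(\widehat q_n)\le C\bigl((bx)^{1/(2-\alpha)}+x\bigr).$$

**Infinite classes.** Consider binary classification where $\mathcal F$ and $\mathcal G$ have VC dimension at most $d$, with $d\ge1$ and the usual measurability conditions. Assume that oracles exist, that (5) holds with $\gamma\ge1$, and that one classifier $h_0$ agrees almost surely with each $f_g^\star$ on $g$.

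Draw $n$ extra unlabeled points, and keep one representative of each trace of $\mathcal F$ and of $\mathcal G$ on them. By Sauer's lemma, the resulting finite classes have $\log N\le2d\log(n+1)$. Let $\epsilon=C(d\log n+\log(1/\delta))/n$. By the $\epsilon$-net theorem (Blumer et al., 1989) applied to symmetric differences, with probability at least $1-\delta$ every classifier and group differs from its representative on a set of mass at most $\epsilon$.

The finite classes then satisfy the consensus condition with $(\gamma,1,2\gamma\epsilon)$: take $\xi=\ell_{h_0}$, and the representative of $f_g^\star$ as witness. Returning from representatives to the original classes adds at most $2\epsilon$ to $P_g\mathcal E_g$. So, with probability at least $1-2\delta$,
$$\forall g\in\mathcal G,\qquad\mathcal E_g(\widehat q_n)\le C\gamma\,\frac{d\log n+\log(1/\delta)}{nP_g}.$$
This extends the group-realizable rate of Ardeshir et al. (2026) to noisy labels.

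## Appendix A. Reminder on concentration

**Lemma 8.** Let $(Z_t)$ be adapted, let $\mathbb E_t$ denote expectation given the past before time $t$, and let $x>0$. Each statement below holds with probability at least $1-e^{-x}$, simultaneously for all $T$.

(i) If $|Z_t|\le1$ and $0<\eta\le1/2$, then $\sum_{t\le T}\mathbb E_tZ_t\le\sum_{t\le T}(Z_t+\eta Z_t^2)+x/\eta$.

(ii) If $Z_t\in[0,1]$, then $\sum_{t\le T}Z_t\le2\sum_{t\le T}\mathbb E_tZ_t+x$.

**Proof.** We have $e^{u-u^2}\le1+u$ for $u\ge-1/2$, and $e^z\le1+2z$ on $[0,1]$. Hence $\exp\bigl(\eta\sum_{t\le T}(\mathbb E_tZ_t-Z_t-\eta Z_t^2)\bigr)$ and $\exp\bigl(\sum_{t\le T}(Z_t-2\mathbb E_tZ_t)\bigr)$ are supermartingales in the respective cases. Apply Ville's maximal inequality. ∎

## Appendix B. Proof of Theorem 4

Given $(\gamma,k,\sigma)$, let $j_0$ be the least level $j$ such that
$$1/\eta_j\ge2^{13}\gamma\sqrt k\qquad\text{and}\qquad L_j/\eta_j^2\ge2^{26}m\sigma.\tag{6}$$
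These inequalities hold for all $j\ge j_0$. We have $11\le j_0\le12+\log_2\max\{\gamma\sqrt k,\sqrt{m\sigma}\}$, so $L_{j_0}\le C\Lambda$. One inequality in (6) fails at $j_0-1$, and $L_{j+2}\le2L_j$ for all $j$. Therefore
$$L_{j_0+1}/\eta_{j_0+1}\le8L_{j_0-1}/\eta_{j_0-1}\le C\,B(\gamma,k,\sigma).\tag{7}$$

### B.1 The allowances

**Lemma 9.** There is an event $\Omega_1$, determined by the first $m$ observations and of probability at least $1-\delta/8$, on which the following hold for all $a=(f,g)$, all $j$ and all $(\gamma,k,\sigma)$.

(i) We have $\Delta_a(h_{a,j})\ge8\eta_j\beta_{a,j}\ge0$ and $32V_a(h_{a,j})\le\beta_{a,j}$. Moreover, either $h_{a,j}=f$ or $R_g(h_{a,j})<R_g(f)$.

(ii) If $j\ge j_0$, $|h|\le k$ and $V_a(h)\le\mu\le\gamma\max\{\Delta_a(h),0\}+\sigma$, then
$$32\mu\le\beta_{a,j}+\frac{L_j}{2m\eta_j^2}.\tag{8}$$

**Proof.** Fix $a,h$ and omit them from the notation. By Bernstein's inequality and Lemma 8, with probability at least $1-4e^{-2|h|L}$,
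$$|\widehat\Delta-\Delta|\le\sqrt{2V\varepsilon}+\varepsilon,\qquad V\le\tfrac32\widehat V+2\varepsilon,\qquad\widehat V\le2V+\varepsilon.$$
The total failure probability over $a$ and $h$ is at most $4N\sum_{s\ge1}(4N)^se^{-2sL}\le\delta/8$. These inequalities imply
$$V\le\overline V\le4V+4\varepsilon,\qquad\Delta-6\sqrt{\overline V\varepsilon}\le\underline\Delta\le\Delta.$$
Part (i) follows from the definition of admissibility and from $\overline V>0$.

For (ii), we may assume $32\mu>L_j/(2m\eta_j^2)$. By (6), this gives $\mu>2^{20}\max\{\gamma^2kL/m,\sigma\}$. Hence
$$\Delta\ge\mu/(2\gamma),\qquad\varepsilon\le2^{-19}\mu/\gamma^2,\qquad\overline V\le5\mu.$$
It follows that $\underline\Delta\ge\mu/(4\gamma)$, and so $\underline\Delta/(8\eta_j)\ge256\mu\ge32\overline V$. Thus $h$ is admissible and $\beta_{a,j}\ge256\mu$. ∎

From now on we condition on the first $m$ observations and assume that $\Omega_1$ holds.

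### B.2 The final level bounds the excess risk

A *stretch* of $(a,j)$ is an initial segment of the rounds that $a$ spends at level $j$.

**Lemma 10.** There is an event $\Omega_2$ of probability at least $1-\delta/8$ on which every stretch $S$ of every $(a,j)$ satisfies
$$\sum_{t\in S}\mathbb E_tr_{t,a}\le\frac{2L_j}{\eta_j}+8\eta_j\sum_{t\in S}c_{t,a},\qquad\sum_{t\in S}c_{t,a}\le2\sum_{t\in S}\mathbb E_tc_{t,a}+L_j.\tag{9}$$
On this event, if $J$ is the final level of $a=(f,g)$, then
$$mP_g\bigl(R_g(\widehat q_n)-R_g(f)\bigr)\le22L_J/\eta_J.\tag{10}$$

**Proof.** Consider one round and drop the index $t$. Let $u_a=\eta_ar_a+4\eta_a^2(v_a-2c_a)$. Since $r_a^2\le v_a$, $0\le c_a\le v_a\le1$ and $\eta_a\le1/8$, we have $|u_a|\le\frac32\eta_a\sqrt{v_a}\le3/16$. The weights therefore stay positive, and
$$\log(1+u_a)\ge u_a-u_a^2\ge\eta_ar_a+\eta_a^2r_a^2-8\eta_a^2c_a.\tag{11}$$

We next show that the multiplicative update does not increase the total weight. Let $W=\sum_aI_a\eta_aw_a$. By antisymmetry,
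$$\sum_aw_a\eta_ar_a=W\sum_{a,b}p_ap_b(\ell_b-\ell_a)=0.$$
Since $b\succ a$ implies $\eta_b\le\eta_a$,
$$\sum_aw_a\eta_a^2v_a=W\sum_{(a,b):\,b\succ a}p_ap_b(\eta_a+\eta_b)(\ell_b-\ell_a)^2\le2\sum_aw_a\eta_a^2c_a.$$
Hence $\sum_aw_au_a\le0$.

The weights assigned on entering levels sum to at most $1$, so no weight ever exceeds $1$. Summing (11) over a stretch gives
$$\sum_{t\in S}(r_{t,a}+\eta_jr_{t,a}^2)\le\frac{L_j}{\eta_j}+8\eta_j\sum_{t\in S}c_{t,a}.$$
Multiply $r_{t,a}$ and $c_{t,a}$ by the predictable indicator that $a$ is at level $j$. Applying parts (i) and (ii) of Lemma 8 to them, with $\eta=\eta_j$ and $x=L_j$, gives (9). The total failure probability is at most $2N\sum_je^{-L_j}=\delta/8$.

Finally, in a round that $a$ spends at level $j$, Lemma 9(i) gives
$$P_g(R_g(q_t)-R_g(f))=\mathbb E_tr_{t,a}-\Delta_a(h_{a,j})\le\mathbb E_tr_{t,a}-8\eta_j\beta_{a,j}.$$
The debt at level $j$ never exceeds $L_j/\eta_j^2+1$. By (9), these rounds contribute at most $2L_j/\eta_j+8\eta_j(L_j/\eta_j^2+1)\le11L_j/\eta_j$ in total. Summing over $j\le J$ proves (10). ∎

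By (7), (10) and $m\ge n/3$, it remains to show that the relevant pairs never leave level $j_0+1$.

### B.3 The contender condition

**Lemma 11.** On $\Omega_2$, let $j\ge j_0$, let $\theta\in[0,\gamma]$, and let $\mu\ge0$ satisfy (8). If $\mathbb E_tc_{t,a}\le2\theta\,\mathbb E_tr_{t,a}+4\mu$ in every round that $a$ spends at level $j$, then $a$ never leaves level $j$.

**Proof.** For any stretch $S$, (9) gives
$$\sum_Sc_{t,a}\le\frac{8\theta L_j}{\eta_j}+32\theta\eta_j\sum_Sc_{t,a}+8\mu|S|+L_j.$$
Since $\theta\eta_j\le2^{-13}$ and $\eta_j\le2^{-13}$, rearranging yields
$$\sum_Sc_{t,a}\le\frac{16\theta L_j}{\eta_j}+2L_j+16\mu|S|\le\frac{L_j}{2\eta_j^2}+16\mu|S|.$$
By (8) and $|S|\le m$, the debt $\sum_S(c_{t,a}-\beta_{a,j})$ is at most $L_j/\eta_j^2$. ∎

**Proof of Theorem 4(a).** We show that on $\Omega_1\cap\Omega_2$, no pair $(f,g)$ with $f\in\mathcal F$ leaves level $j_0+1$.

*Step 1: Non-contenders never leave level $j_0$.* If $b=(f',g')$ is not a contender, some $h$ with $|h|\le k$ satisfies $V_b(h)\le P_{g'}\le\gamma\Delta_b(h)$. So (8) holds for $b$ with $\mu=P_{g'}$. As $\mathbb E_tc_{t,b}\le P_{g'}$, Lemma 11 applies with $\theta=0$.

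*Step 2: Contenders on $g$.* Let $a=(f,g)$ be a contender. Then so is $(f_g^\star,g)$, and (3) holds. Put $j=j_0+1$ and $\mu=\theta\Delta_a(h^\star)+\sigma$.

Inequality (3) for the point mass at $a$ gives $V_a(h^\star)\le\mu$. Hence (8) holds by Lemma 9(ii). By Lemma 9(i), we have $(h_{a,j},g)\in\mathcal C$ and $\mathbb E[\ell_{h_{a,j}}-\ell_{h^\star};g]\le\Delta_a(h^\star)$. So (3) for the point mass at $(h_{a,j},g)$ gives
$$\mathbb E[(\ell_{h_{a,j}}-\ell_{h^\star})^2;g]\le\mu.\tag{12}$$

Consider a round in which $a$ is at level $j$. Define $q\in\Delta(\mathcal H\times\mathcal G)$ by letting each $b=(f',g')$ contribute mass proportional to $\eta_bw_b$ to $(h_b,g')$. This distribution is determined by the past, and the right side of (3) is at most $\theta\,\mathbb E_tr_{t,a}+\mu$ for it.

Any $b\succ a$ has left level $j_0$. By Step 1 it is a contender, so $(h_b,g')\in\mathcal C$ by Lemma 9(i). Using $(y+z)^2\le2y^2+2z^2$ around the loss of $h^\star$, then (3) and (12), we obtain
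$$\mathbb E_tc_{t,a}\le2(\theta\,\mathbb E_tr_{t,a}+\mu)+2\mu.$$
Lemma 11 concludes. ∎

### B.4 The consensus condition

**Proof of Theorem 4(b).** Let $j=j_0$ and $\kappa=L_j/(4m\eta_j^2)$. For $a=(f,g)$ with witness $h$, let $\mu=\gamma\Delta_a(h)+\sigma$. The two parts of Lemma 9 give
$$8\,\mathbb E[(\ell_{h_{a,j}}-\xi)^2;g]\le16V_a(h_{a,j})+16\mu\le\beta_{a,j}+\kappa.\tag{13}$$

Let $\tau$ be the first round at whose end some pair leaves level $j$. For $t\le\tau$, define $\Psi_t$ after round $t$ as the sum of $e^{U_a}$ over the pairs at level $j$, plus the number of pairs at smaller levels. At $t=\tau$, evaluate it before departures from level $j$. Then $\Psi_0=N$, and entering level $j$ does not change $\Psi$.

In a round $t\le\tau$, no pair has a level above $j$. If $a$ is at level $j$ and $b\succ a$, the ranking thus gives $|\ell_b-\ell_a|\le2|\ell_a-\xi_{t,j}|$. Hence $c_{t,a}\le4I_a(\ell_a-\xi_{t,j})^2$. With sums over the pairs at level $j$ and debts taken before the update,
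$$\sum_ae^{U_a-\beta_a+c_{t,a}}\le\sum_ae^{U_a-\beta_a}\bigl(1+8I_a(\ell_a-\xi_{t,j})^2\bigr)\le\sum_ae^{U_a-\beta_a}\bigl(1+8I_a(\ell_a-\xi(X_t,Y_t))^2\bigr).$$
The last step holds because a weighted mean minimizes the weighted sum of squares.

By (13), the conditional expectation of the right side is at most $e^\kappa\sum_ae^{U_a}$. So $e^{-\kappa t}\Psi_t$, stopped at $\tau$, is a nonnegative supermartingale. If $\tau\le m$, its final value exceeds $\exp(L_j/\eta_j^2-\kappa m)\ge e^L$. By Ville's inequality, this has probability at most $Ne^{-L}=\delta/16$. Otherwise no pair leaves level $j_0$, and (4) holds for all groups.

The three failure probabilities in this appendix sum to less than $\delta$. ∎

## Appendix C. Proof of Proposition 5

For a total order $\pi$ on $\mathcal A$, let $h_\pi(x)=f(x)$, where $(f,g')$ is the first pair with $x\in g'$. Apply the hypothesis to weights proportional to $s^{\text{rank}}$ and let $s\to0$. Dominated convergence gives
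$$\mathbb E[(\ell_{h_\pi}-\ell_{f_g^\star})^2;g]\le\theta\,\mathbb E[\ell_{h_\pi}-\ell_{f_g^\star};g]+\sigma.$$

Now take $q$ as in Definition 2. Order the pairs by independent exponential clocks with rates $q_a$, placing pairs of zero weight last. For $x\in g$, the first pair whose group contains $x$ has law $q_{\cdot|x}$. Averaging the display over this order gives (3) with $h^\star=f_g^\star$ and with the left sum taken over all of $\mathcal A$. Restricting that sum to $\mathcal C$ can only decrease it. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 6

For unimprovable pairs $(f,g)$ and $(f',g')$, let $D=\mathbf 1\{X\in g\cap g'\}(\ell_{f'}-\ell_f)$. Patching $f$ with $f'$ on $g'$ shows that $\mathbb ED\ge0$. The symmetric patch shows that $\mathbb ED\le0$. Thus $\mathbb ED=0$ and $\mathbb ED^2=V$.

*Part (i).* Let $k=\max_{\mathcal H}|h|$. Take $\gamma\ge1$ with $1/\gamma$ below every positive value of $R_{g'}(f)-\min_{\mathcal H}R_{g'}$, over $(f,g')\in\mathcal A$. Then $\mathcal C$ is exactly the set of unimprovable pairs.

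Suppose that $g$ is tied with no group. Either $(f_g^\star,g)$ is not a contender, or the left side of (3) vanishes for $h^\star=f_g^\star$ and we take $\theta=0$.

Conversely, suppose that $g$ satisfies the contender condition with $\sigma=0$, and let $(f,g)$ and $(f',g')$ be unimprovable. Both are contenders. The point mass at $(f,g)$ in (3) shows that $\ell_{h^\star}=\ell_f$ almost surely on $g$. Equal masses on the two pairs then give $V/2\le\theta\,\mathbb ED/2=0$. So $g$ is not tied.

If there is no tie at all, let $\xi$ be the common loss of the unimprovable pairs whose groups contain $X$, or $0$ if there are none. Witness an unimprovable pair $(f,g)$ by $f$, and any other pair by a minimizer of $R_g$ over $\mathcal H$. With $(\gamma,k)$ as above, the consensus condition holds. Conversely, that condition with $\sigma=0$ forces $\ell_f=\xi$ almost surely on $g$ for each unimprovable $(f,g)$, which excludes ties.

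*Part (ii).* Take parameters from (i). Since $\sigma=0$, the level $j_0$ does not depend on $n$. Let $E$ be the set of samples on which some pair $(f,g)$ leaves level $j_0+1$. Section B.3 shows that $P^{\otimes n}(E)\le\delta$. For $Q\in\mathcal N_n$, the Cauchy–Schwarz inequality gives
$$Q^{\otimes n}(E)\le\sqrt{(1+1/n)^n\delta}\le\sqrt{e\delta}.$$
It also gives $Q(X\in g')\ge P_{g'}-\sqrt{P_{g'}/n}\ge P_{g'}/2$ for all $g'$, once $n$ is large. Inequality (10) requires no assumption on the distribution, so it holds under $Q$ with probability at least $1-\delta$. Outside $E$ it yields the bound $K/n$. Finally, $\delta+\sqrt{e\delta}\le3\sqrt\delta$.

*Part (iii).* Let $\epsilon=1/(4\sqrt{nV})\le1/2$ and $dQ_\pm=(1\pm\epsilon D)\,dP$. These are probability distributions, and $\chi^2(Q_\pm\|P)=1/(16n)$. For a possible output $q$ with loss $\ell_q$, put
$$e_+(q)=\mathbb E_{Q_+}[\ell_q-\ell_f;g],\qquad e_-(q)=\mathbb E_{Q_-}[\ell_q-\ell_{f'};g'].$$

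Under $P$, we have $R_g(q)\ge R_g(f)$ and $R_{g'}(q)\ge R_{g'}(f')$. Indeed, closure under patching puts in $\mathcal H$ the predictor that uses a best element of $\mathcal H$ on each region. If $\mathcal H$ contains a Bayes predictor, the inequalities hold for every $q$. Consequently,
$$e_+(q)+e_-(q)\ge\epsilon\,\mathbb E[D(\ell_q-\ell_f)]-\epsilon\,\mathbb E[D(\ell_q-\ell_{f'})]=\epsilon V.$$

Also, $\mathrm{KL}(Q_+\|Q_-)\le\chi^2(Q_+\|Q_-)\le8\epsilon^2V=1/(2n)$. By Pinsker's inequality, the two sample laws are within total variation $1/2$. Hence
$$Q_+^{\otimes n}\bigl(e_+(\widehat q)\ge\epsilon V/2\bigr)+Q_-^{\otimes n}\bigl(e_-(\widehat q)\ge\epsilon V/2\bigr)\ge1/2.$$
When $e_\pm\ge0$, the corresponding excess risk is at least $e_\pm$. Since $\epsilon V/2=\frac18\sqrt{V/n}$, the claim follows. ∎

### D.2 Proof of Theorem 7

*Construction.* Use labels $\pm1$ and $\mathcal X=\{x_0\}\cup([k]\times\{\pm1\}^{2M})$, where $[k]=\{1,\dots,k\}$. The groups are $\mathcal X$ and the $k$ cells $\{i\}\times\{\pm1\}^{2M}$. For $s\in[2M]$, let $f_s(i,z)=z_s$ and $f_s(x_0)=1$. Set
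$$\alpha=\frac2\gamma,\qquad\epsilon=\frac1{\gamma\sqrt k},\qquad p=\frac{3\gamma^2k\log M}{32n}\le1.$$

The family $\mathcal P$ is indexed by $s_0\in[M]$ and $s_1,\dots,s_k\in[2M]\setminus[M]$. With probability $1-p$, we have $(X,Y)=(x_0,1)$. Otherwise $X=(i,z)$ is uniform and
$$\mathbb E[Y\mid X=(i,z)]=\alpha z_{s_i}+\epsilon z_{s_0}.$$
The margin is at least $\alpha-\epsilon\ge1/\gamma$. The Bayes classifier uses $f_{s_i}$ on cell $i$, so it is a tree with at most $k$ leaves.

*Excess risk.* Let $\phi(i,z)\in[-1,1]$ be the mean prediction of the learner's output. With expectations over uniform $i$ and $z$, put
$$A_0=|\mathbb E_{i,z}[\phi(i,z)z_{s_0}]|,\qquad A_i=|\mathbb E_z[\phi(i,z)z_{s_i}]|\quad(i\in[k]).$$
Comparison with $f_{s_0}$ gives
$$\mathcal E_{P,\mathcal X}(\widehat q)\ge\frac p2(\epsilon-Z),\qquad\text{where}\quad Z=\epsilon A_0+\frac\alpha k\sum_{i=1}^kA_i.\tag{14}$$

*The correlations are small.* Draw the indices independently and uniformly, and fix $i\in\{0,\dots,k\}$. Define a null model by deleting the term $\epsilon z_{s_0}$ everywhere if $i=0$, and the term $\alpha z_{s_i}$ on cell $i$ otherwise. Under the null model, $s_i$ is independent of $\phi$. The coordinates of $z$ are orthonormal, so Bessel's inequality gives $\mathbb E_{\rm null}A_i^2\le1/M$.

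The $\chi^2$-divergence of a sign with mean $y+y'$ from a sign with mean $y$ is $y'^2/(1-y^2)$. For any fixed indices, the divergence of one observation from the null model is thus at most $4p\alpha^2/(3k)=\log M/(2n)$. The likelihood ratio of the sample then has second moment at most $\sqrt M$ under the null model. By the Cauchy–Schwarz inequality, $\mathbb EA_i\le M^{-1/4}$.

*Conclusion.* We obtain
$$\mathbb EZ\le(\epsilon+\alpha)M^{-1/4}\le3\sqrt k\,\epsilon M^{-1/4}\le\epsilon/4.$$
By Markov's inequality, $Z\le\epsilon/2$ with probability at least $1/2$. The same is therefore true for some fixed choice of indices. On this event, (14) is at least $p\epsilon/4=3\gamma\sqrt k\log M/(128n)$. Since $N=2M(k+1)\le M^2$, the theorem follows. ∎
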